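\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rk}}

\title{\textbf{Recognizing Submodular Spanning Tree and\\ Arborescence Games in Optimal Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{spanning tree game}, the players and a source are the vertices of a weighted complete graph. Each coalition pays for the cheapest tree that connects it to the source without passing through other players. Koh and Sanit\`a proved that the submodular instances of this game can be recognized in polynomial time.

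We strengthen their theorem in three ways. First, we extend it to asymmetric weights, that is, to the \emph{arborescence game}. Second, we determine the submodular games explicitly: up to a modular term, they are exactly the weighted coverage functions of totally balanced hypergraphs. Third, we recognize the submodular instances with $n$ players deterministically in $O(n^2)$ operations. This is linear in the number of input weights, and it is optimal even for symmetric weights with two values. For submodular instances, the same bound holds for computing the Shapley value and for testing core membership.
\end{abstract}

\section{Introduction}
A \emph{cooperative cost game} consists of a set $N$ of $n$ players and a function $\nu:2^N\to\R$ with $\nu(\emptyset)=0$, where $\nu(S)$ is what the coalition $S$ would pay on its own. The task is to divide $\nu(N)$ among the players. Two standard answers are the \emph{core} and the \emph{Shapley value}. The core consists of the vectors $y\in\R^N$ with $\sum_{v\in N}y_v=\nu(N)$ and $\sum_{v\in S}y_v\le\nu(S)$ for all $S\subseteq N$. The Shapley value charges each player their expected marginal cost when the players arrive in a uniformly random order.

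Both concepts behave well when the game is \emph{submodular}, that is, when
\[\nu(A)+\nu(B)\ge\nu(A\cup B)+\nu(A\cap B)\qquad\text{for all }A,B\subseteq N.\]
In that case the core contains the Shapley value \cite{Shapley}, and core membership reduces to submodular function minimization \cite{GLS}. For a game defined by an optimization problem, one would therefore like to know which instances are submodular and how quickly they can be recognized.

We study these questions for the \emph{spanning tree game} \cite{Bird,CK} and for its directed version, the \emph{arborescence game} \cite{DM}. An instance of the latter has a source $r\notin N$ and a real weight $w(u,v)$ for every arc $(u,v)$ with $u\in N\cup\{r\}$, $v\in N$ and $u\ne v$. The cost $\nu(S)$ is the minimum weight of an arborescence with root $r$ and vertex set $S\cup\{r\}$. The spanning tree game is the case where $w(u,v)=w(v,u)$ for all players $u,v$. Already in this case, testing core membership is coNP-hard \cite{FKFH} and computing the Shapley value is \#P-hard \cite{Ando}.

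Kobayashi and Okamoto \cite{KO} characterized the submodular spanning tree games whose weights take two values. Koh and Sanit\`a \cite[Theorem 1]{KS} gave a polynomial time characterization for arbitrary symmetric weights. It forbids certain cycles in the threshold graphs of $w$, and it imposes at most one submodular inequality for each edge. They do not optimize the running time, and the implementation they outline inspects all sets of four vertices, which takes $\Omega(n^4)$ steps. We are not aware of a faster algorithm, or of any polynomial time algorithm for asymmetric weights.

\medskip
\noindent
{\bf Our results and techniques.} We prove that an arborescence game is submodular if and only if it can be written as
\begin{equation}\label{eq:coverage}
\nu(S)=\sum_{v\in S}m_v+\sum_{K\in\cH:\ K\cap S\ne\emptyset}\lambda_K\qquad\text{for all }S\subseteq N,
\end{equation}
where $m\in\R^N$, $\cH$ is a totally balanced hypergraph, and every $\lambda_K$ is positive. Conversely, every such pair $(\cH,\lambda)$ arises from a spanning tree game. We also decide submodularity in $O(n^2)$ time, which is optimal.

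The characterization has two ingredients. Both concern the amount $\sigma(uv)$ that two players $u,v$ save by cooperating. In Section~\ref{sec:rep}, we show that in a submodular game, $\sigma(uv)$ is the total weight of the hyperedges containing $u$ and $v$ in a totally balanced hypergraph. This condition ignores the directions of the arcs. In Section~\ref{sec:conflicts}, we show that the directions cause only one further obstruction, a type of path that we call a \emph{conflict}. Section~\ref{sec:alg} tests both conditions in quadratic time, and Section~\ref{sec:main} assembles the main theorem. As an application, Section~\ref{sec:alloc} computes the Shapley value and tests core membership for submodular instances in quadratic time.

Several ideas come from earlier work. Lemma~\ref{lem:zero} is modelled on the lemma of Koh and Sanit\`a on expensive neighborhoods \cite[Lemma 5]{KS}; here it is applied to savings and has a different proof. The counting argument in Lemma~\ref{lem:formula} is the classical link between maximum spanning trees and acyclic hypergraphs \cite{BG}. Our taut walks and nest orderings are the weighted chordless walks and the (reversed) perfect elimination orderings of Laurent and Tanigawa \cite{LT}. The contraction in Lemma~\ref{lem:orient} is in the spirit of Edmonds' branching algorithm \cite{Edmonds}. Savings functions of the form \eqref{eq:F} below, with hyperedges that meet in at most one player, appear in the clique games of Trudeau and Vidal-Puga \cite{TV}. For flow games, Xiao, Zhang and Fang \cite{XZF} recently showed that convexity likewise forces a nonnegative decomposition, in their case into unanimity games.

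\section{Preliminaries and notation}
We write $S+v$ and $S-v$ for adding and removing an element, and $y(S)$ for $\sum_{v\in S}y_v$. Running times count arithmetic operations and comparisons at unit cost. For a set function $g$, distinct $u,v\in N$ and $S\subseteq N\setminus\{u,v\}$, let
\[\Delta_{uv}g(S):=g(S+u+v)-g(S+u)-g(S+v)+g(S).\]
The function $g$ is \emph{supermodular} (that is, $-g$ is submodular) if and only if all these numbers are nonnegative.

Let $a_v:=w(r,v)$, and let $s(S):=a(S)-\nu(S)$ be the \emph{savings} of $S$, as in \cite{Bird}. For distinct players $u,v$, define
\[b(u,v):=\max\{0,\,a_v-w(u,v)\},\qquad \sigma(uv):=\max\{b(u,v),\,b(v,u)\}.\]
The arc $(u,v)$ is \emph{tight} if $b(u,v)=\sigma(uv)$, and $D$ denotes the set of tight arcs. Any two players are joined by at least one tight arc. From now on, all graphs have their vertices in $N$.

A \emph{branching} is an oriented forest in which every vertex has in-degree at most one. Deleting $r$ is a bijection from the $r$-rooted arborescences on $S+r$ to the branchings on $S$. The arborescence that corresponds to a branching $B$ has weight $a(S)-\sum_{(u,v)\in B}(a_v-w(u,v))$. Since subsets of branchings are branchings, $s(S)$ is the maximum $b$-weight of a branching on $S$. In particular, $s(\{u,v\})=\sigma(uv)$.

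Let $F(S)$ be the maximum $\sigma$-weight of a spanning tree of the complete graph on $S$, with $F(\emptyset)=0$. As $\sigma\ge0$, this is also the maximum weight of a forest on $S$. The first lemma splits our problem into two parts.

\begin{lemma}\label{lem:reduce}
We have $s\le F$. The game is submodular if and only if $F$ is supermodular and $s=F$.
\end{lemma}

\begin{proof}
The inequality holds because a branching is a forest and $b(u,v)\le\sigma(uv)$. The game is submodular if and only if $s$ is supermodular, so it remains to show that a supermodular $s$ satisfies $s\ge F$. Take a maximum spanning tree on $S$. List its vertices as $u_1,\dots,u_k$ so that each $u_i$ with $i\ge2$ has an earlier neighbor $p_i$ in the tree. By supermodularity,
\[s(\{u_1,\dots,u_i\})-s(\{u_1,\dots,u_{i-1}\})\ge s(\{p_i,u_i\})-s(\{p_i\})=\sigma(p_iu_i).\]
Summing over $i\ge 2$ gives $s(S)\ge F(S)$.
\end{proof}

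A \emph{hypergraph} $\cH$ is a family of subsets of $N$ of size at least two, called \emph{hyperedges}. The \emph{trace} of a hyperedge $K$ on $S$ is $K\cap S$. A \emph{special cycle} is a cyclic sequence of $\ell\ge3$ distinct vertices $x_1,\dots,x_\ell$ in which every two consecutive vertices form the trace of a hyperedge on $\{x_1,\dots,x_\ell\}$. A hypergraph without special cycles is \emph{totally balanced}. (This should not be confused with the notion of a totally balanced game.) A vertex $z\in S$ is a \emph{nest point} of $S$ if the traces on $S$ that contain $z$ form a chain under inclusion. We will use the following known result.

\begin{theorem}[\cite{BK}; see also \cite{AF,HKS}]\label{thm:nest}
A hypergraph on $N$ is totally balanced if and only if every nonempty subset of $N$ has a nest point.
\end{theorem}

\section{Totally balanced representations}\label{sec:rep}
In this section, we determine when $F$ is supermodular. The answer is given by the following notion.

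\begin{definition}
A \emph{representation} of $\sigma$ is a totally balanced hypergraph $\cH$ with weights $\lambda_K>0$ such that $\sigma(uv)=\sum_{K\in\cH:\,u,v\in K}\lambda_K$ for all distinct $u,v\in N$.
\end{definition}

For $K\subseteq N$ with $|K|\ge2$, let $h_K(S):=\max\{0,|K\cap S|-1\}$. A direct check gives
\begin{equation}\label{eq:h}
\Delta_{uv}h_K(S)=\begin{cases}1&\text{if }u,v\in K\text{ and }K\cap S=\emptyset,\\0&\text{otherwise.}\end{cases}
\end{equation}
The functions $h_K$ are linearly independent. Indeed, let $K$ be inclusion-wise minimal among the sets with a nonzero coefficient in a linear combination $g$, and pick distinct $u,v\in K$. Then $\Delta_{uv}g(N\setminus K)$ equals that coefficient, so $g\ne0$. By counting dimensions, the $h_K$ form a basis of the set functions that vanish on all sets of size at most one.

\begin{lemma}\label{lem:formula}
If $(\cH,\lambda)$ is a representation of $\sigma$, then
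\begin{equation}\label{eq:F}
F=\sum_{K\in\cH}\lambda_Kh_K.
\end{equation}
In particular, $F$ is supermodular and the representation is unique.
\end{lemma}

\begin{proof}
Every spanning tree $T$ on $S$ satisfies
\begin{equation}\label{eq:count}
\sigma(T)=\sum_{K\in\cH}\lambda_K\,|E(T[K\cap S])|\le\sum_{K\in\cH}\lambda_Kh_K(S).
\end{equation}
We construct a tree that attains equality by induction on $|S|$. Let $|S|\ge2$, and let $z$ be a nest point of $S$. Choose $y\in S-z$ in the smallest trace on $S$ that contains $z$ and another vertex; if there is no such trace, choose $y$ arbitrarily. Then $\sigma(yz)$ is the total weight of the hyperedges that contain $z$ and meet $S-z$. This equals $\sum_K\lambda_K(h_K(S)-h_K(S-z))$, so we can add $yz$ to the tree for $S-z$.

Supermodularity follows from \eqref{eq:h}, and uniqueness follows from linear independence.
\end{proof}

For the converse, we need to identify the sets that can be hyperedges.

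\begin{definition}
The \emph{closure} $\cl(uv)$ of an edge $uv$ consists of $u$, $v$, and all other players $z$ with $\min\{\sigma(uz),\sigma(vz)\}\ge\sigma(uv)$.
\end{definition}

\begin{lemma}\label{lem:zero}
If $S\subseteq N\setminus\{u,v\}$ meets $\cl(uv)$, then $\Delta_{uv}F(S)\le0$.
\end{lemma}

\begin{proof}
Let $E_t(X)$ be the set of edges inside $X$ of weight greater than $t$, and let $\rk$ be the rank function of the graphic matroid. The greedy algorithm shows that $F(X)=\int_0^\infty\rk(E_t(X))\,dt$. Let $z\in S\cap\cl(uv)$. If $\sigma(uv)>t$, then $uz$ and $vz$ also have weight greater than $t$. Hence $E_t(S+u)\cup E_t(S+v)$ spans $E_t(S+u+v)$ for every $t$. The intersection of $E_t(S+u)$ and $E_t(S+v)$ is $E_t(S)$, so submodularity of the rank gives
\[\rk(E_t(S+u+v))+\rk(E_t(S))\le\rk(E_t(S+u))+\rk(E_t(S+v)).\]
Integrating over $t$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:rep}
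If $F$ is supermodular, then $\sigma$ has a representation. Each of its hyperedges is the closure of an edge, so there are at most $\binom n2$ of them.
\end{lemma}

\begin{proof}
Expand $F=\sum_K\lambda_Kh_K$ with real coefficients, and let $\cH:=\{K:\lambda_K\ne0\}$. By \eqref{eq:h}, for every set $K$ and all distinct $u,v\in K$,
\begin{equation}\label{eq:sum}
\Delta_{uv}F(N\setminus K)=\sum_{L\in\cH:\ \{u,v\}\subseteq L\subseteq K}\lambda_L.
\end{equation}
We claim that every $K\in\cH$ that contains $u$ and $v$ contains $\cl(uv)$. Otherwise, fix $u,v$ and take an inclusion-wise minimal counterexample $K$. The right side of \eqref{eq:sum} is then $\lambda_K\ne0$. Since $N\setminus K$ meets $\cl(uv)$, the left side is zero by Lemma~\ref{lem:zero} and supermodularity. This contradiction proves the claim.

Now let $K\in\cH$, and let $uv$ be a lightest edge inside $K$. Then $K\subseteq\cl(uv)$. By the claim, $K=\cl(uv)$, and $L=K$ is the only term in \eqref{eq:sum}. Thus $\lambda_K=\Delta_{uv}F(N\setminus K)\ge0$, and so $\lambda_K>0$. Evaluating $F$ on pairs gives the required formula for $\sigma$.

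It remains to exclude special cycles. Let $S$ be the vertex set of one, and let $T$ be a maximum spanning tree on $S$. Equality holds in \eqref{eq:count}, so every trace of size two on $S$ is an edge of $T$. Then $T$ contains a cycle, which is impossible.
\end{proof}

For example, take four players $u,v,x,y$ with $\sigma(xy)=0$, $\sigma(uv)=t$, and weight $1$ on the other edges. If $t<2$, then $\Delta_{uv}F(\{x,y\})<0$. If $t\ge2$, a representation is given by $\{u,v,x\}$ and $\{u,v,y\}$ with weight $1$, together with $\{u,v\}$ with weight $t-2$ when this is positive.

\section{Taut walks and conflicts}\label{sec:conflicts}
We now turn to the condition $s=F$. We will often assume the following property, which we denote by $(\star)$:
\begin{center}
\textit{The weights $\sigma$ have a representation $(\cH,\lambda)$.}
\end{center}
Under $(\star)$, we write $\cH(uv)$ for the set of hyperedges that contain both $u$ and $v$.

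\begin{definition}
A triple $(x,y,z)$ of distinct vertices is \emph{taut} if $\sigma(xz)<\min\{\sigma(xy),\sigma(yz)\}$. A walk $p_0,\dots,p_k$ with $k\ge1$ in the complete graph is \emph{taut} if every three consecutive vertices form a taut triple. A taut walk is a \emph{conflict} if $(p_1,p_0)\notin D$ and $(p_{k-1},p_k)\notin D$.
\end{definition}

In other words, each end edge of a conflict is tight only in the direction that points into the walk. The next two lemmas describe taut walks in terms of the representation.

\begin{lemma}\label{lem:triple}
Assume $(\star)$, and let $x,y,z$ be distinct.
\begin{enumerate}
\item[(a)] We have $z\in\cl(xy)$ if and only if every hyperedge in $\cH(xy)$ contains $z$.
\item[(b)] The triple $(x,y,z)$ is taut if and only if $\cH(xy)$ and $\cH(yz)$ are incomparable under inclusion.
\item[(c)] A vertex of $S$ is a nest point of $S$ if and only if it is not the middle vertex of a taut triple in $S$.
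\end{enumerate}
\end{lemma}

\begin{proof}
For an edge $e$ of the triangle $xyz$, let $\alpha(e)$ be the total weight of the hyperedges whose trace on $\{x,y,z\}$ is $e$. The difference $\sigma(e)-\alpha(e)$ is the same for all three edges. Moreover, some $\alpha(e)$ is zero because there is no special cycle. Hence $\alpha(e)=0$ if and only if $e$ is a lightest edge of the triangle. This gives (a). Both statements in (b) say that $\alpha(xy)$ and $\alpha(yz)$ are positive. Finally, $y$ lies in two incomparable traces on $S$ if and only if $\cH(xy)$ and $\cH(yz)$ are incomparable for some $x,z\in S-y$. So (c) follows from (b).
\end{proof}

\begin{lemma}\label{lem:path}
Assume $(\star)$, and let $p_0,\dots,p_k$ be a taut walk.
\begin{enumerate}
\item[(a)] Its vertices are distinct.
\item[(b)] A hyperedge that contains $p_i$ and $p_j$ contains $p_\ell$ for all $i\le\ell\le j$.
\item[(c)] If $j\ge i+2$ and $i\le\ell<j$, then $\sigma(p_ip_j)<\sigma(p_\ell p_{\ell+1})$.
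\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) by induction on $k$, the case $k=1$ being trivial. Let $k\ge2$, so that both statements hold for $p_0,\dots,p_{k-1}$ and for $p_1,\dots,p_k$. By Lemma~\ref{lem:triple}(b), some hyperedge $K$ contains $p_0$ and $p_1$ but not $p_2$. By (b) for $p_1,\dots,p_k$, we have $p_k\notin K$. Thus $p_0\ne p_k$, which proves (a).

If (b) fails, then by induction some hyperedge $L$ contains $p_0$ and $p_k$ but no interior vertex. The hyperedges $K$ and $L$ show that $p_0$ is not a nest point of $\{p_0,\dots,p_k\}$. By symmetry, neither is $p_k$. By Lemma~\ref{lem:triple}(c), neither is any interior vertex. This contradicts Theorem~\ref{thm:nest}.

For (c), part (b) gives $\cH(p_ip_j)\subseteq\cH(p_\ell p_{\ell+1})$. The edge $p_\ell p_{\ell+1}$ belongs to a taut triple of consecutive vertices among $p_i,\dots,p_j$. Hence some hyperedge in $\cH(p_\ell p_{\ell+1})$ misses one of $p_i,\dots,p_j$. By (b), this hyperedge is not in $\cH(p_ip_j)$, so the inclusion is strict.
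\end{proof}

It follows that conflicts are an obstruction to submodularity.

\begin{lemma}\label{lem:conflict}
Assume $(\star)$. If $S$ is the vertex set of a conflict, then $s(S)<F(S)$.
\end{lemma}

\begin{proof}
Let $p_0,\dots,p_k$ be the conflict. We have $k\ge2$, because any two players are joined by a tight arc. By Lemma~\ref{lem:path}, the walk is a path with positive edge weights, and every other edge inside $S$ is the unique lightest edge of a cycle. So this path is the only forest on $S$ of weight $F(S)$. A branching of $b$-weight $F(S)$ would have to orient it using tight arcs only. It would then contain $(p_0,p_1)$ and $(p_k,p_{k-1})$, and some interior vertex would have in-degree two.
\end{proof}

The converse holds even without $(\star)$.

\begin{lemma}\label{lem:orient}
If there are no conflicts, then $s=F$.
\end{lemma}

\begin{proof}
We prove a more general statement. Let $S$ be a nonempty finite set, let $\sigma$ be any nonnegative weights on its pairs, and let $D$ be any set of arcs on $S$. We show that if $(S,\sigma,D)$ has no conflicts, then $D$ contains a spanning arborescence of $\sigma$-weight $F(S)$. Here, a pair of vertices joined by no arc of $D$ is a conflict with $k=1$. Applying this statement to the tight arcs inside each coalition proves the lemma.

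We use induction on $|S|$, the case $|S|=1$ being trivial. Let $uv$ be a heaviest edge. Since it is not a conflict, we may assume $(u,v)\in D$. For $y\in\{u,v\}$, let $\bar y$ be the other vertex of this edge. Contract $uv$ to a vertex $q$, obtaining a set $S'$. For $x\in S\setminus\{u,v\}$, let
\[\sigma'(qx):=\max\{\sigma(ux),\sigma(vx)\},\]
and let $Y(x)\subseteq\{u,v\}$ be the set of vertices that attain this maximum. Define the arcs at $q$ by
\begin{align*}
(q,x)\in D'&\iff (y,x)\in D\text{ for some }y\in Y(x),\\
(x,q)\in D'&\iff (x,y)\in D\text{ and }(y,\bar y)\in D\text{ for some }y\in Y(x).
\end{align*}
All other weights and arcs are unchanged.

Some maximum spanning tree on $S$ contains $uv$, so a maximum spanning tree on $S'$ has weight $F(S)-\sigma(uv)$. A spanning arborescence in $D'$ of this weight yields the desired arborescence in $D$. To see this, replace each arc at $q$ by an arc that witnesses its membership in $D'$. Then add $(y,\bar y)$ if the arc entering $q$ now enters $y$, and add $(u,v)$ if $q$ is the root. Thus it suffices to show that $(S',\sigma',D')$ has no conflicts.

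Suppose that $W'$ is a conflict in $(S',\sigma',D')$. We construct a walk $W$ on $S$ by replacing each occurrence of $q$ as follows.

\medskip\noindent
\emph{Case 1: The occurrence lies between two vertices $x$ and $x'$.} If $Y(x)$ and $Y(x')$ have a common element $y$, replace $q$ by $y$. Otherwise $Y(x)=\{y\}$ and $Y(x')=\{\bar y\}$ for some $y$, and we replace $x,q,x'$ by $x,y,\bar y,x'$.

\medskip\noindent
\emph{Case 2: The occurrence is an end of $W'$, next to $x$.} Then $(x,q)\notin D'$. If $(x,y)\notin D$ for some $y\in Y(x)$, replace $q$ by $y$. Otherwise, the definition of $D'$ forces $Y(x)=\{v\}$ and $(v,u)\notin D$. We then replace $q,x$ by $u,v,x$, so that $u$ is the new end.

\medskip
In both cases, a vertex $x$ that was next to $q$ is now next to a member of $Y(x)$. Consider three consecutive vertices of $W$. If at most one of them lies in $\{u,v\}$, they come from a taut triple of $W'$. The two edges of that triple keep their weights, and the weight of its outer pair does not increase. Otherwise, up to reversal, they are $x,y,\bar y$ with $Y(x)=\{y\}$, and then $\sigma(x\bar y)<\sigma(xy)\le\sigma(y\bar y)$. Hence $W$ is taut.

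At an end of $W'$ equal to $q$, the end condition for $W$ was ensured in Case 2. At an end $x$ next to $q$, we have $(q,x)\notin D'$, so $(y,x)\notin D$ for all $y\in Y(x)$. Any other end edge is unchanged. Therefore $W$ is a conflict in $(S,\sigma,D)$, a contradiction.
\end{proof}

\section{Nest orderings and clusters}\label{sec:alg}
The aim of this section is to test $(\star)$ and to search for conflicts in $O(n^2)$ time. This budget does not allow us to sort the weights. Nor can we list the hyperedges, whose total size may be cubic. We first order the players, and then use the ordering to store the hyperedges in a forest.

\begin{definition}
For an ordering $v_1,\dots,v_n$ of $N$, let $V_i:=\{v_1,\dots,v_i\}$. Under $(\star)$, it is a \emph{nest ordering} if $v_i$ is a nest point of $V_i$ for every $i$. A set $X\subseteq N$ is \emph{convex} if it contains all vertices of every taut walk whose ends lie in $X$.
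\end{definition}

If every $V_i$ is convex, then the ordering is a nest ordering by Lemma~\ref{lem:triple}(c). We obtain such an ordering by repeatedly applying the following \emph{splitting rule}.

Let $X$ and $C$ be disjoint sets with $|C|\ge2$, and pick any $z\in C$. Call $x\in X$ \emph{active} if the values $\sigma(xy)$, $y\in C$, are not all equal. If there is an active vertex, let $x$ be one that minimizes $\sigma(xz)$, and put $\theta:=\sigma(xz)$. Define
\[C':=\begin{cases}
\{z\}&\text{if no vertex is active (Case 1)},\\
C\cap\cl(xz)&\text{if }C\not\subseteq\cl(xz)\text{ (Case 2)},\\
\{y\in C:\sigma(xy)>\theta\}&\text{if }C\subseteq\cl(xz)\text{ (Case 3)}.
\end{cases}\]
Whether or not $(\star)$ holds, $C'$ is a nonempty proper subset of $C$. In Case 3, this is because $x$ is active and $\sigma(xy)\ge\theta$ for all $y\in C$, with equality for $y=z$.

\begin{lemma}\label{lem:split}
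Assume $(\star)$. If $X$ and $X\cup C$ are convex, then so is $X\cup C'$.
\end{lemma}

\begin{proof}
Suppose not. Passing to a subwalk, we find a taut walk $p_0,\dots,p_k$ with $k\ge2$ that meets $X\cup C'$ exactly in its ends. Its interior lies in $C\setminus C'$ because $X\cup C$ is convex. Since $X$ is convex, we may assume $p_k\in C'$. Let $A$ be the set of active vertices. Lemma~\ref{lem:path}(c) gives $\sigma(p_0p_k)<\sigma(p_0p_1)$, so $p_0\in A\cup C'$. In Case 1 this forces $p_0=p_k=z$, contradicting Lemma~\ref{lem:path}(a).

In the other cases, we have $A\subseteq\cl(xz)$. Indeed, let $y\in A-x$. Then $\sigma(yz)\ge\theta$ by the choice of $x$. The triple $(x,z,y)$ is not taut because $X$ is convex, so $\sigma(xy)\ge\theta$ as well. Thus $p_0,p_k\in\cl(xz)$. By Lemma~\ref{lem:triple}(a), every hyperedge in $\cH(xz)$ contains $p_0$ and $p_k$.

In Case 2, all these hyperedges contain $p_1$ by Lemma~\ref{lem:path}(b). Hence $p_1\in C\cap\cl(xz)=C'$, a contradiction.

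In Case 3, these hyperedges give $\sigma(p_0p_k)\ge\theta$. By Lemma~\ref{lem:path}(c), every edge of the walk has weight greater than $\theta$. On the other hand, $\sigma(xp_i)=\theta$ for $0<i<k$. If $p_0\in A$, it follows that $p_0,\dots,p_k,x$ is taut. If $p_0\in C'$, it follows that $x,p_0,\dots,p_k,x$ is taut. Either walk contradicts the convexity of $X$.
\end{proof}

\begin{lemma}\label{lem:order}
For any $\sigma$, one can compute in $O(n^2)$ time an ordering of $N$ which is a nest ordering whenever $(\star)$ holds.
\end{lemma}

\begin{proof}
Maintain an ordered partition of $N$, starting with a single class. Let $C$ be the first class with at least two elements, and let $X$ be the union of the classes before it. Replace $C$ by $C'$ followed by $C\setminus C'$. After $n-1$ splits, all classes are singletons. If $(\star)$ holds, then Lemma~\ref{lem:split} shows that the union of any initial sequence of classes is convex throughout. So the result is a nest ordering.

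Apart from the search for $x$, a split takes $O(n)$ time. To speed up this search, store with each class $C$ a set $R(C)$ of vertices known to be inactive for $C$. It is initially empty, and both parts of a split inherit it. Divide $X\setminus R(C)$ into blocks of sizes $1,2,4,\dots$, the last of which may be smaller, so that the values $\sigma(\cdot\, z)$ in each block are at most those in the next. Splitting off the blocks from last to first by linear time selection \cite{BFPRT} takes $O(n)$ time in total.

Now examine the blocks in order. Test each vertex of the current block for activity in $O(|C|)$ time, and add the inactive ones to $R(C)$. Stop after the first block that contains an active vertex. An active vertex of this block with the least value $\sigma(\cdot\, z)$ is a valid choice of $x$. If there is no such block, we are in Case 1.

If $d$ vertices are added to $R(C)$, then at most $2d+1$ are tested, so the split takes $O(n+d|C|)$ time. Charge the second term to the pairs $(u,y)$ where $u$ was added to $R(C)$ and $y\in C$. Since $R(C)$ is inherited, no pair is charged twice. The total time is therefore $O(n^2)$.
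\end{proof}

Next, fix any ordering $v_1,\dots,v_n$, and write $u\prec v$ if $u$ comes before $v$.

\begin{definition}
The \emph{clusters of $v$} are the distinct sets of the form
\[Q(v,t):=\{v\}\cup\{u\prec v:\sigma(uv)\ge t\},\qquad t>0.\]
For a cluster $Q\ne\{v\}$ of $v$, let $\delta(Q)$ be the length of the interval $\{t>0:Q(v,t)=Q\}$.
\end{definition}

The clusters of $v$ form a chain with smallest member $\{v\}$, and $v$ is the last vertex of each of them. There are $O(n^2)$ clusters in total. For $u\prec v$, we have
\begin{equation}\label{eq:delta}
\sigma(uv)=\sum_{Q\text{ cluster of }v:\ u\in Q}\delta(Q).
\end{equation}
Consider the following condition.
\begin{enumerate}
\item[(C1)] For every $v$ and every cluster $Q\ne\{v\}$ of $v$, the set $Q-v$ is a cluster.
\end{enumerate}
If it holds, we call $Q-v$ the \emph{parent} of $Q$. This defines the \emph{cluster forest}, whose roots are the singletons. Let $\cT(Q)$ consist of $Q$ and its descendants. For a cluster $K$ containing $v_i$, the set $K\cap V_i$ is a cluster of $v_i$, and it is the only cluster $Q$ of $v_i$ with $K\in\cT(Q)$. Hence, for any numbers $\mu_K$ on the clusters and any $u\preceq v$,
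\begin{equation}\label{eq:subtree}
\sum_{K\text{ cluster}:\ u,v\in K}\mu_K=\sum_{Q\text{ cluster of }v:\ u\in Q}\ \ \sum_{K\in\cT(Q)}\mu_K.
\end{equation}
All the sums \eqref{eq:subtree} can be computed together in $O(n^2)$ time, by accumulating first over subtrees and then along the chain of each $v$. Our second condition is the following.
\begin{enumerate}
\item[(C2)] For every cluster $Q$ with $|Q|\ge2$, the number $\hat\lambda_Q:=\delta(Q)-\sum_{Q'\text{ child of }Q}\delta(Q')$ is nonnegative.
\end{enumerate}

\begin{lemma}\label{lem:clusters}
If $(\star)$ holds and the ordering is a nest ordering, then (C1) and (C2) hold. Conversely, if (C1) and (C2) hold, then the clusters $Q$ with $\hat\lambda_Q>0$, weighted by $\hat\lambda$, form a representation of $\sigma$ for which the ordering is a nest ordering.
\end{lemma}

\begin{proof}
For the first statement, consider the traces on $V_i$ that contain $v_i$ and another vertex. They form a chain $Q_1\subset\dots\subset Q_k$. Let $\mu_j>0$ be the total weight of the hyperedges with trace $Q_j$, and put $Q_0:=\{v_i\}$. Then $\sigma(uv_i)=\mu_j+\dots+\mu_k$ for $u\in Q_j\setminus Q_{j-1}$, and $\sigma(uv_i)=0$ for $u\in V_i\setminus Q_k$. So the clusters of $v_i$ are $Q_0,\dots,Q_k$, and $\delta(Q_j)=\mu_j$.

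In other words, the clusters of size at least two are exactly the initial segments of hyperedges of size at least two, and $\delta(Q)$ is the total weight of the hyperedges with initial segment $Q$. This gives (C1). A hyperedge with initial segment $Q$ either equals $Q$ or has exactly one child of $Q$ as an initial segment. Thus $\hat\lambda_Q$ is $\lambda_Q$ if $Q\in\cH$, and zero otherwise. This gives (C2).

For the converse, the definition of $\hat\lambda$ gives $\sum_{K\in\cT(Q)}\hat\lambda_K=\delta(Q)$ whenever $|Q|\ge2$. By \eqref{eq:delta} and \eqref{eq:subtree}, the clusters containing distinct vertices $u$ and $v$ have total weight $\sigma(uv)$. The traces on $V_i$ that contain $v_i$ are clusters of $v_i$, so they form a chain. Consequently, the last vertex of any nonempty set is a nest point of that set, and the hypergraph is totally balanced.
\end{proof}

\begin{lemma}\label{lem:forest}
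Given any ordering, one can test (C1) and (C2) in $O(n^2)$ time. If they hold, the test also constructs the cluster forest and $\hat\lambda$.
\end{lemma}

\begin{proof}
We process the vertices in order. With each cluster $Q\ne\{x\}$ of a processed vertex $x$, we store its size, a pointer to its parent $Q-x$, a pointer to the next smaller cluster $Q^-$ of $x$, and a list of $Q\setminus Q^-$. Suppose that (C1) holds for all vertices before $z$. We show how to process $z$ in $O(n)$ time.

Let $t_1>\dots>t_k$ be the distinct positive values of $\sigma(uz)$ for $u\prec z$. Let $P_j:=Q(z,t_j)-z$ and $P_0:=\emptyset$. We must find these sets and decide whether $P_1,\dots,P_k$ are clusters. The set $P_k=\{u\prec z:\sigma(uz)>0\}$ can be computed directly. If it is empty, there is nothing to do. Otherwise, we look for a cluster of size $|P_k|$ among the clusters of its last vertex, and reject unless there is one and it equals $P_k$.

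Starting from $Q=P_k$, we now remove groups of vertices until $Q$ is empty. Let $x$ be the last vertex of $Q$. If $Q=\{x\}$, remove $x$. Otherwise, pick any $u\in Q\setminus Q^-$. If $\sigma(xz)\le\sigma(uz)$, remove the group $\{x\}$; if not, remove the group $Q\setminus Q^-$. Each step follows a stored pointer, so $Q$ remains a cluster as long as it is nonempty. We accept $z$ if $\sigma(\cdot\, z)$ is constant on each group and nondecreasing from each group to the next. All of this takes $O(n)$ time.

If we accept, then each of $P_1,\dots,P_k$ was a value of $Q$. So (C1) holds for $z$, and merging groups of equal value gives the data to be stored for the clusters of $z$.

Conversely, suppose that (C1) holds for $z$. To see that we accept, it suffices to show that if $P_{j-1}\subsetneq Q\subseteq P_j$, then the next group is disjoint from $P_{j-1}$. If $x\notin P_{j-1}$, then $\sigma(xz)=t_j$ is the least value on $Q$, so the group is $\{x\}$. If $x\in P_{j-1}$, then $P_{j-1}$ is a cluster of $x$ properly contained in $Q$, and hence $P_{j-1}\subseteq Q^-$. In this case $\sigma(uz)=t_j<\sigma(xz)$, so the group is $Q\setminus Q^-$. Both groups are disjoint from $P_{j-1}$.

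Finally, $\delta(P_j+z)=t_j-t_{j+1}$, where $t_{k+1}:=0$. Once all vertices are processed, one pass over the forest computes $\hat\lambda$ and tests (C2).
\end{proof}

It remains to search for conflicts.

\begin{lemma}\label{lem:search}
Assume (C1) and (C2). Given the cluster forest and $\hat\lambda$, one can decide in $O(n^2)$ time whether there is a conflict.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:clusters}, $(\star)$ holds and we have a nest ordering. Let $Z(y)$ be the set of vertices $z$ for which there is a taut walk $p_0\succ p_1\succ\dots\succ p_j$ with $j\ge1$, $(p_1,p_0)\notin D$, $p_{j-1}=z$ and $p_j=y$. For $x\prec y$, this definition gives
\begin{equation}\label{eq:Z}
y\in Z(x)\iff (x,y)\notin D,\ \text{ or }\ (z,y,x)\text{ is taut for some }z\in Z(y).
\end{equation}
By Lemma~\ref{lem:triple}(c), no interior vertex of a taut walk comes after both of its neighbors. So a taut walk descends in the ordering to its earliest vertex $y$ and then ascends. Distinguishing whether $y$ is an end of the walk, we see that there is a conflict if and only if, for some $y$,
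\begin{enumerate}
\item[(1)] $(z,y)\notin D$ for some $z\in Z(y)$, or
\item[(2)] $(z,y,z')$ is taut for some $z,z'\in Z(y)$.
\end{enumerate}

Use \eqref{eq:subtree}, with $\mu$ the indicator of $\cH$, to compute $|\cH(xy)|$ for all pairs. These are integers between $0$ and $n^2$. A radix sort therefore produces, for every $y$, a list $L_y$ of the vertices $x\ne y$ in nondecreasing order of $|\cH(xy)|$. This takes $O(n^2)$ time in total.

We process the vertices $y$ from last to first, so that $Z(y)$ is known when $y$ is reached. Testing (1) takes $O(n)$ time. By Lemma~\ref{lem:triple}(b), (2) fails exactly when the sets $\cH(zy)$, $z\in Z(y)$, form a chain. A family of sets sorted by size is a chain if and only if consecutive members are comparable. Hence it suffices to test (2) for members of $Z(y)$ that are consecutive in the order of $L_y$.

If (1) or (2) holds, we stop. Otherwise, we evaluate \eqref{eq:Z} for all $x\prec y$. By the same observation about chains, it suffices to try the nearest member of $Z(y)$ on each side of $x$ in $L_y$. Two scans of $L_y$ find these members for all $x$. Since a triple can be tested for tautness in constant time, processing $y$ takes $O(n)$ time.
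\end{proof}

\section{Characterization of submodularity}\label{sec:main}
We can now prove our main result.

\begin{theorem}\label{thm:main}
For an arborescence game with $n$ players, and in particular for a spanning tree game, the following are equivalent:
\begin{enumerate}
\item[(i)] The game is submodular.
\item[(ii)] The weights $\sigma$ have a representation, and there are no conflicts.
\item[(iii)] The function $\nu$ has the form \eqref{eq:coverage} for some $m\in\R^N$ and some totally balanced hypergraph $\cH$ with positive weights $\lambda$.
\end{enumerate}
These conditions can be tested deterministically in $O(n^2)$ time. If they hold, then within the same time one obtains a decomposition \eqref{eq:coverage} with at most $\binom n2$ hyperedges, stored as nodes of the cluster forest.
\end{theorem}

\begin{proof}
Assume (i). By Lemma~\ref{lem:reduce}, $F$ is supermodular and $s=F$. Lemma~\ref{lem:rep} gives a representation with at most $\binom n2$ hyperedges, and Lemma~\ref{lem:conflict} excludes conflicts. So (ii) holds.

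Assume (ii). By Lemmas~\ref{lem:orient} and~\ref{lem:formula}, we have $\nu(S)=a(S)-\sum_{K\in\cH}\lambda_Kh_K(S)$. This is \eqref{eq:coverage} with
\begin{equation}\label{eq:m}
m_v=a_v-\sum_{K\in\cH:\ v\in K}\lambda_K,
\end{equation}
so (iii) holds. Finally, (iii) implies (i) because each term of \eqref{eq:coverage} is submodular.

The algorithm computes $\sigma$ and $D$, finds an ordering by Lemma~\ref{lem:order}, and tests (C1) and (C2) by Lemma~\ref{lem:forest}. By Lemma~\ref{lem:clusters}, the test succeeds if and only if $\sigma$ has a representation, and in that case it returns one. The algorithm then searches for a conflict by Lemma~\ref{lem:search}. It computes $m$ from \eqref{eq:m} and \eqref{eq:subtree} with $u=v$. Each step takes $O(n^2)$ time.
\end{proof}

For symmetric weights, conflicts have a simple description. If $\sigma(uv)>0$, then $(u,v)$ is tight exactly when $a_u\le a_v$. So a conflict is a taut walk with at least two edges in which each end is strictly cheaper to connect to the source than its neighbor on the walk.

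Neither the class of hypergraphs nor the running time in Theorem~\ref{thm:main} can be improved, even for symmetric weights.

\begin{proposition}\label{prop:tight}
(a) Every totally balanced hypergraph with positive weights occurs in \eqref{eq:coverage} for some spanning tree game. (b) Every deterministic algorithm that recognizes submodular spanning tree games with $n\ge4$ players reads at least $\binom{n-2}2$ weights in the worst case, even if all weights lie in $\{1,2\}$.
\end{proposition}

\begin{proof}
For (a), define $\sigma$ from the given pair $(\cH,\lambda)$, and choose $M>\max\sigma$. Set $w(r,v):=M$ and $w(u,v):=M-\sigma(uv)$. The pairwise savings of this instance are $\sigma$. All arcs are tight, so there are no conflicts, and the proof of Theorem~\ref{thm:main} yields \eqref{eq:coverage}.

For (b), apply this construction with $M=2$ to the edges of a path $v_1,\dots,v_n$, each with weight $1$. The resulting game is submodular. Now lower the weight of a single edge $v_iv_j$ with $j\ge i+3$ from $2$ to $1$. Then $v_i,\dots,v_j,v_i$ is a taut walk with a repeated vertex. By Lemma~\ref{lem:path}(a), the new instance has no representation, so it is not submodular. On the original instance, the algorithm must therefore read all $\binom{n-2}2$ of these weights.
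\end{proof}

\section{Shapley value and core membership}\label{sec:alloc}
We finish by applying the decomposition to the two allocation problems from the introduction. The test for the core is a greedy procedure of the kind known for totally balanced matrices \cite{HKS}, carried out on the cluster forest.

\begin{theorem}
In a submodular arborescence game, let $(\cH,\lambda)$ be the representation of $\sigma$. The Shapley value of a player $v$ is
\[w(r,v)-\sum_{K\in\cH:\ v\in K}\lambda_K\Big(1-\frac1{|K|}\Big).\]
For such a game, one can compute the Shapley values of all players, and decide whether a given $y\in\R^N$ lies in the core, in $O(n^2)$ time.
\end{theorem}

\begin{proof}
By \eqref{eq:coverage}, when the players arrive in some order, $v$ pays $m_v$ together with $\lambda_K$ for each hyperedge $K$ whose first member is $v$. In a random order, each member of $K$ is first with probability $1/|K|$. The formula now follows from \eqref{eq:m}. By \eqref{eq:subtree} with $u=v$, it can be evaluated for all players in $O(n^2)$ time.

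For the core, put $d:=y-m$. We solve the following more general problem: given weights $\mu_Q\ge0$ on the clusters $Q\subseteq V_i$, decide whether the restriction of $d$ to $V_i$ lies in the core of the game
\[g(S):=\sum_{Q:\ Q\cap S\ne\emptyset}\mu_Q,\qquad S\subseteq V_i.\]
The original question is the case $i=n$, with $\mu=\lambda$ on $\cH$ and $\mu=0$ elsewhere. For $i=0$ the answer is yes.

Let $v:=v_i$, and let $\{v\}=Q_0\subset\dots\subset Q_k$ be its clusters. A core vector satisfies $g(V_i)-g(V_{i-1})\le d_v\le g(\{v\})$, so we reject unless $\mu_{Q_0}\le d_v\le\sum_j\mu_{Q_j}$. If these inequalities hold, then the function
\[g'(S):=\min\{g(S),\,g(S+v)-d_v\},\qquad S\subseteq V_{i-1},\]
satisfies $g'(\emptyset)=0$ and $g'(V_{i-1})=g(V_i)-d_v$. Hence the restriction of $d$ to $V_i$ lies in the core of $g$ if and only if its restriction to $V_{i-1}$ lies in the core of $g'$.

Write $d_v=\pi_0+\dots+\pi_k$ with $0\le\pi_j\le\mu_{Q_j}$, choosing $\pi_0,\pi_1,\dots$ in turn as large as possible. The clusters $Q_j$ that miss $S$ form an initial part of the chain. Therefore
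\[g'(S)=g(S)-\max\Big\{0,\ d_v-\sum_{j:\ Q_j\cap S=\emptyset}\mu_{Q_j}\Big\}=g(S)-\sum_{j:\ Q_j\cap S\ne\emptyset}\pi_j.\]
So $g'$ has the same form as $g$. It is obtained by adding $\mu_{Q_j}-\pi_j$ to the weight of the parent $Q_j-v$ for each $j\ge1$, and deleting the clusters of $v$. This reduces $i$ by one in $O(n)$ time.
\end{proof}

\end{document}
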